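# Stable Mechanistic Independence: When a Small Loss Implies Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems based on *mechanistic independence* concern models that reconstruct the data exactly and satisfy a constraint at every point. Trained models do neither. We show that, for bi-Lipschitz representations, approximate local disentanglement forces approximate global disentanglement *if and only if at most one latent factor is one-dimensional*. In that case the global error is at most a constant times the local error, and the constant does not depend on the number of factors. From this estimate we derive an unsupervised objective whose value bounds the disentanglement error of every Lipschitz-bounded $C^1$ autoencoder. The bound allows imperfect reconstruction, dependent factors and finite samples. It also allows arbitrary interactions on shared pixels, up to a sharp overlap threshold of one half. With two or more scalar factors the opposite holds: every smooth volume-preserving mixture of them is a limit of uniformly bi-Lipschitz representations that are exactly locally disentangled outside a set of vanishing probability.

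## 1 Introduction

The factors of variation behind a dataset cannot be recovered without assumptions (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). One line of work places these assumptions on the generator. Examples are orthogonality (Gresele et al., 2021), sparsity (Zheng et al., 2022), disjoint supports (Brady et al., 2023) and vanishing cross-derivatives (Lachapelle et al., 2023; Brady et al., 2025). Matthes et al. (2025) organize such conditions as types of mechanistic independence. Their argument has two steps. A criterion on derivatives matches factors to learned slots near each point, and a topological argument then shows that the matching is the same everywhere.

The purpose of this theory is to justify training objectives, so one wants to know whether a model with *small* loss is *nearly* disentangled. Exact identifiability does not answer this. If reconstruction is only approximate, the derivatives of the decoder need not resemble those of the generator. If the criterion fails on a set of small probability, the matching can change across that set. Matthes et al. also observe that the usual surrogate loss becomes unreliable as factors share more pixels, and they leave the search for a more robust one open.

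This work determines when the passage from local to global is stable, and gives a learning guarantee in the stable case. The dividing line between scalar and multidimensional factors was found, for exact maps on a product of two spaces, by Kleiner et al. (2026). The contributions are the following.

- We prove a linear, dimension-free local-to-global estimate when at most one factor is scalar (Theorem 1).
- We prove that with two or more scalar factors, locally disentangled behavior on almost all of the space is compatible with any smooth volume-preserving mixture of them (Theorem 2). Statistical independence does not remove the ambiguity.
- We show that reconstruction error plus compositional contrast has infimum zero for every bi-Lipschitz representation (Proposition 2). We give an objective that does bound the disentanglement error, including under overlap and from finite samples (Theorem 3, Corollary 3).

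**Notation.** We write $[n]=\{1,\dots,n\}$. The Euclidean and Frobenius norms are $|\cdot|$, and the operator norm is $\|\cdot\|$. For a set, $|\cdot|$ is its volume. An index $-j$ selects all blocks except block $j$. The derivative in the $k$-th factor is $D_k$. A map $u$ is $L$-bi-Lipschitz, with $L\ge1$, if $L^{-1}|s-s'|\le|u(s)-u(s')|\le L|s-s'|$. A matrix is *monomial* if each row and each column has exactly one nonzero entry.

## 2 Disentanglement and Stable Identifiability

### 2.1 Data Generating Process

Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_K$ with $K\ge2$ and $\mathcal S_k=[0,1]^{d_k}$. Put $d_s=\sum_k d_k$ and $d=\max_k d_k$. A factor is *scalar* if $d_k=1$. Observations are $x=g(s)$ for a smooth $L$-bi-Lipschitz generator $g\colon\mathcal S\to\mathbb R^{d_x}$, and $\mathcal X=g(\mathcal S)$. We call the coordinates of $x$ pixels.

The factors may be dependent. We assume that their density $p$ satisfies, for some $\kappa,\gamma\ge1$:

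- **(P1)** $p(s)\le\kappa\,p(s')$ whenever $s$ and $s'$ differ in only one factor.
- **(P2)** $\operatorname{Var}F\le\gamma\,\mathbb E|\nabla F|^2$ for every Lipschitz function $F$.

Every density bounded above and away from zero satisfies both conditions. The uniform density does so with $\kappa=\gamma=1$ for all $K$.

### 2.2 Disentangled Representations

An encoder $\hat f$ maps observations to $K$ slots of dimensions $d_1,\dots,d_K$. We study the representation $h=\hat f\circ g=(h^1,\dots,h^K)$.

**Definition 1 (Local and global entanglement).** For a Lipschitz map $h$ and a permutation $\sigma$ of $[K]$, let $e_\sigma(s)=\sum_k|D_kh^{-\sigma(k)}(s)|^2$. Define
$$
\Delta_{\rm loc}(h)=\frac1{d_s}\,\mathbb E\min_\sigma e_\sigma,
\qquad
\Delta(h)=\frac1{d_s}\min_\sigma\mathbb E\,e_\sigma .
$$

Thus $\Delta_{\rm loc}$ lets the matching vary from point to point, while $\Delta$ requires a single matching. We have $\Delta(h)=0$ exactly when $h$ is *decomposable*, meaning that for some $\sigma$ each $h^{\sigma(k)}$ depends only on $s_k$.

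Empirical scores instead measure how well slots and factors predict each other.

**Definition 2 (Slot error).** With the infimum taken over measurable maps, let
$$
\operatorname{Err}(h)=\frac1{d_s}\min_\sigma\sum_k\inf_{\phi_k,\psi_k}
\mathbb E\Big(|h^{\sigma(k)}(s)-\phi_k(s_k)|^2+|s_k-\psi_k(h^{\sigma(k)}(s))|^2\Big).
$$

Under imperfect reconstruction, $h$ need not be injective. We therefore allow an auxiliary map $\rho$ from $\mathcal S$ to any Euclidean space, and require only that the pair $(\rho,h)$ be bi-Lipschitz. Later, $\rho$ will be the reconstruction residual.

**Proposition 1.** *If $(\rho,h)$ is $L$-bi-Lipschitz, then*
$$\operatorname{Err}(h)\le4\kappa^2\gamma L^2\big(\Delta(h)+d_s^{-1}\mathbb E|D\rho|^2\big).$$

### 2.3 Stability for Multidimensional Factors

**Theorem 1 (Stable global identifiability).** *Suppose that at most one factor is scalar and that $(\rho,h)$ is $L$-bi-Lipschitz. Then, for an absolute constant $c$,*
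$$
\Delta(h)\le c\,\kappa^2\gamma L^{20}\big(\Delta_{\rm loc}(h)+d_s^{-1}\mathbb E|D\rho|^2\big).
$$

The proof is in Appendix A.1. The linear rate is optimal, since $\Delta\ge\Delta_{\rm loc}$. No continuity of $Dh$ is needed, so piecewise affine maps are included.

Informally, a curve can pass from one slot to another by turning a corner, and the corner has negligible length. A surface of bounded distortion has no such move. Passing a two-dimensional factor between slots requires a transition region of definite area, at every scale.

**Corollary 1.** *Suppose that at most one factor is scalar, that $h$ is $L$-bi-Lipschitz, and that $\min_\sigma e_\sigma(s)=0$ with probability at least $1-\varepsilon$. Then $\Delta(h)\le c\kappa^2\gamma L^{22}\varepsilon$.*

This follows from $\Delta_{\rm loc}\le L^2\varepsilon$. For exactly reconstructing bi-Lipschitz models, it makes any local identifiability theorem tolerant to failure of its hypotheses on a small set.

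### 2.4 Instability for Scalar Factors

**Theorem 2 (Flexibility of scalar factors).** *Let $m\ge2$ and let $T$ be a smooth volume-preserving diffeomorphism of $[0,1]^m$. There are a constant $\Lambda$ and smooth volume-preserving diffeomorphisms $h_n$ of $[0,1]^m$ such that:*

1. *Every $h_n$ is $\Lambda$-bi-Lipschitz.*
2. *$h_n\to T$ uniformly.*
3. *$Dh_n$ is locally constant and monomial on an open set whose volume tends to one.*

The proof is in Appendix A.3. Suppose now that $m\ge2$ of the factors are scalar. Take a non-decomposable $T$, such as a radius-dependent rotation supported in a ball. Let $T$ and $h_n$ act on the scalar factors and fix the others.

**Corollary 2 (Local criteria cannot certify scalar factors).** *The decoders $\hat g_n=g\circ h_n^{-1}$ reconstruct exactly and are uniformly bi-Lipschitz. Both $\Delta(h_n)$ and $\operatorname{Err}(h_n)$ have positive limit inferior. Nevertheless:*

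1. *$\Delta_{\rm loc}(h_n)\to0$.*
2. *Let $\ell(x,J)$ be a measurable loss that is locally bounded on full-rank Jacobians. Suppose its value at $(g(s),Dg(s))$ is unchanged when the columns of the scalar factors are permuted and rescaled. Then the expected loss of $\hat g_n$ converges to that of $g$.*
3. *For each fixed sample size, with probability tending to one, $\hat g_n$ agrees near every sampled code with $g$, up to a permutation and affine rescaling of the scalar factors.*
4. *If the scalar factors are uniform, mutually independent and independent of the other factors, then $h_n(s)$ has exactly the law of $s$.*

Item 2 covers the $\ell_0$ norm of the Jacobian, the orthogonality contrast of Gresele et al. (2021), and the compositional contrast of a Type D generator. Item 3 covers local tests of any order, including Types D, M, S and $\mathrm H_n$ of Matthes et al. (2025). Item 1 shows that the dimension condition in Theorem 1 is necessary.

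## 3 Identifiability via a Training Objective

### 3.1 Failure of the Compositional Contrast

For a Jacobian $A$, let $A_i$ be the row of pixel $i$ and let $A_{ij}$ be the part of that row in slot $j$. The compositional contrast of Brady et al. (2023) is
$$C_{\rm comp}(A)=\sum_i\sum_{j<l}|A_{ij}||A_{il}|.$$
Both Brady et al. and Matthes et al. train with a weighted sum of this contrast and the reconstruction error.

**Proposition 2.** *Let $h\colon\mathcal S\to\mathbb R^{d_s}$ be any bi-Lipschitz map. There are smooth decoders $\hat g_n$ with a common Lipschitz constant such that $\hat g_n\circ h\to g$ uniformly and $\mathbb E\,C_{\rm comp}(D\hat g_n(h(s)))\to0$.*

A small value of that objective therefore does not imply disentanglement, whatever the factor dimensions. The decoders in the proof approximate the data manifold by a fine staircase, which a stable objective has to penalize.

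### 3.2 A Stable Objective

We call an autoencoder $(\hat f,\hat g)$ *admissible* if:

- $\hat f$ is $C^1$ near $\mathcal X$, with $\|D\hat f\|\le L$ on $\mathcal X$;
- $\hat g$ is $C^1$ near a convex set containing $\hat f(\mathcal X)$, with $\|D\hat g\|\le L$ on that set.

Neither invertibility nor a bound on second derivatives is required. Write $r=\hat g\circ\hat f$.

**Definition 3 (Trimmed contrast).** For $0\le\theta<1$, let
$$
C_\theta(A)=\min\Big\{\sum_i w_i\min_j|A_{i,-j}|^2\ :\ w\in[0,1]^{d_x},\ \ \sum_i(1-w_i)A_i^\top A_i\preceq\theta A^\top A\Big\}.
$$

The model may disregard pixels, provided they carry at most a fraction $\theta$ of the squared change in each latent direction. The minimum is a semidefinite program. Any feasible $w$ gives an upper bound, and $C_\theta\le C_{\rm comp}$. The objective is
$$
\mathcal L=\mathcal L_{\rm rec}^{1/3}+\mathcal L_{\rm con}+\mathcal L_\theta,
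$$
where
$$
\mathcal L_{\rm rec}=\frac{\mathbb E|r(x)-x|^2}{d_s},\qquad
\mathcal L_{\rm con}=\frac{\mathbb E\big(|Dr(x)|^2-d_s\big)_+}{d_s},\qquad
\mathcal L_\theta=\frac{\mathbb E\,C_\theta\big(D\hat g(\hat f(x))\big)}{d_s}.
$$
The middle term is a contractive penalty of the kind studied by Rifai et al. (2011) and Alain & Bengio (2014). All three terms use only observations.

### 3.3 Identifiability from the Loss

Write $J=Dg(s)$, with column blocks $J_{\cdot k}$. A pixel $i$ is *shared* at $s$ if $J_{ik}\neq0$ for at least two factors $k$.

**Definition 4 (Overlap).** The generator has *overlap at most $\theta$* if, at every $s$,
$$\sum_{i\text{ shared}}J_i^\top J_i\preceq\theta J^\top J .$$

Overlap zero is Type D independence. The form of the interaction on shared pixels is unrestricted. As in the exact theory, we must also exclude factors that split into independent parts.

**Definition 5 (Robust irreducibility).** Let $0<\bar\theta<1$ and $\mu>0$. The generator is *$(\bar\theta,\mu)$-irreducible* if there are disjoint pixel sets $\mathcal R_1(s),\dots,\mathcal R_K(s)$, depending measurably on $s$, with the following property. For every $s$ and $k$, whenever $w\in[0,1]^{d_x}$ satisfies
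$$
\sum_i(1-w_i)J_{ik}^\top J_{ik}\preceq\bar\theta\,J_{\cdot k}^\top J_{\cdot k},\tag{1}
$$
all $d_k\times d_k$ matrices $X,Y$ with $X+Y=I$ satisfy
$$
\sum_{i\in\mathcal R_k}w_i\min\big(|J_{ik}X|^2,|J_{ik}Y|^2\big)\ge\mu\min\big(|X|^2,|Y|^2\big).\tag{2}
$$
The associated *leakage* is $\lambda=d_s^{-1}\,\mathbb E\sum_k\sum_{i\in\mathcal R_k}|J_{i,-k}|^2$.

Condition (2) says that, however a factor is divided in two, some of its own pixels respond to both parts, even after trimming. The leakage measures how much other factors influence those pixels.

Every Type D independent and irreducible generator satisfies the definition with $\lambda=0$ (Example 1). When the pixel gradients of each factor are well spread, the definition also holds with $\lambda=0$ for overlaps approaching one half (Example 2).

Finally, assume that $p$ is $C^1$. Let $b_1,\dots,b_{d_s}$ be the rows of the pseudoinverse $J^+$. Let $\Gamma$ bound, on $\mathcal S$, the operator norm of the matrix with rows $p^{-1}\partial_a(p\,b_a)$. This finite constant depends only on the data-generating process.

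**Theorem 3 (The loss bounds the entanglement).** *Suppose that:*

1. *At most one factor is scalar.*
2. *The generator is $(\bar\theta,\mu)$-irreducible with leakage $\lambda$, and $\theta<\bar\theta$.*

*Then every admissible autoencoder satisfies*
$$
\Delta(h)+\operatorname{Err}(h)\le C\,(\mathcal L+\lambda).
$$
*The constant $C$ is polynomial in $L,d,\kappa,\gamma,\Gamma,1/\mu$ and $1/(\bar\theta-\theta)$, with no further dependence on $K$ or $d_x$. If the generator has overlap at most $\theta$, then some admissible autoencoder has $\mathcal L=0$.*

The proof is in Appendix A.5. When $\lambda=0$ and the overlap is at most $\theta$, every minimizer is exactly disentangled, and every minimizing sequence becomes disentangled at the stated rate.

**Corollary 3 (Finite samples).** *Under the hypotheses of Theorem 3, fix a family of $N$ admissible autoencoders. Let $\widehat{\mathcal L}$ be the objective with each expectation replaced by an average over $n$ independent observations. With probability at least $1-\delta$, every member of the family satisfies*
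$$
\Delta(h)+\operatorname{Err}(h)\le C\bigg(\widehat{\mathcal L}+\lambda+\Big(\frac{\log(3N/\delta)}{n}\Big)^{1/3}\bigg),
$$
*where $C$ has the same dependence as in Theorem 3.*

For networks stored in $B$ bits, $N\le2^B$, so the bound applies to the output of any training algorithm. For $N=1$, it certifies a trained model from unlabeled held-out data.

## 4 Discussion

### 4.1 Role of the Assumptions

Three features of Theorem 3 cannot be removed.

- **The dimension condition.** Take $g=\mathrm{id}$ with two scalar factors. The models of Corollary 2 are admissible for a fixed $L$ and have $\mathcal L\to0$, yet they remain entangled.
- **The contractive term.** Without it, Proposition 2 applies, because $C_\theta\le C_{\rm comp}$.
- **The threshold one half.** At overlap one half, an entangled model can have zero loss, however evenly the pixel gradients are spread (Example 3).

### 4.2 Applicability and Limitations

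An object that moves in the image plane is a factor of dimension at least two, so object-centric learning falls in the stable case. Soft partial occlusion, shadows and transparency are permitted as long as the overlap and irreducibility conditions hold. Separating individual scalar attributes falls in the unstable case.

Corollary 2 concerns local criteria that are insensitive to the scale of each factor. It does not apply to constraints that fix the scale, such as local isometry (Horan et al., 2021). It also does not apply to nonlocal constraints, such as an additive architecture, or to model classes with uniformly bounded second derivatives.

Theorem 3 does not show that gradient descent reaches a small loss, and it does not cover every Type S generator. The slot dimensions must be known. The bi-Lipschitz assumption excludes complete occlusion and indistinguishable objects. The constants are polynomial but large.

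## 5 Related Work

The closest mathematical work is that of Kleiner, Müller, Székelyhidi and Xie (2024, 2026), on maps of $\mathbb R^n\times\mathbb R^n$ whose differential preserves or swaps the two factors. For $n\ge2$, they show that such $W^{1,2}$ maps with invertible differential are products. They also prove a convergence theorem, without a rate, for approximate solutions. For $n=1$, they construct a bi-Lipschitz area-preserving counterexample. The distinction between dimension one and higher dimensions is thus theirs.

Theorem 1 uses a different argument, based on level curves, and gives a linear rate with explicit dimension-free constants for any number of factors. Theorem 2 passes from a counterexample to the approximation of every smooth volume-preserving diffeomorphism. The covering step in the proof of Theorem 1 is in the spirit of the transition layer estimate of Ball & James (2015). The proof of Theorem 2 uses lamination under a determinant constraint (Müller & Šverák, 1999) and a standard conservative pasting argument (see Arbieto & Matheus, 2007).

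In representation learning, Buchholz & Schölkopf (2024) introduced the study of robust identifiability for nonlinear mixing. They treat nearly isometric generators using rigidity estimates from elasticity. Nelson et al. (2026) also obtain approximate identifiability from near-isometry. Nguyen & Fu (2025) analyze optimal solutions of a Jacobian volume criterion when its geometric condition holds at finitely many points. Here the distortion may be any finite constant, and the bound holds for every admissible model, optimal or not. Trimming under a spectral budget borrows the idea of resilience from robust statistics (Steinhardt et al., 2018).

## 6 Conclusion

For bi-Lipschitz representations, local disentanglement is stably equivalent to global disentanglement exactly when at most one factor is scalar. In that case, for robustly irreducible generators, an explicit unsupervised loss bounds the disentanglement error without exact reconstruction or disjoint supports. With two or more scalar factors, no local test that ignores the scale of the factors gives such a guarantee, even together with statistical independence. Whether the objective can be minimized efficiently remains open.

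## A Proofs

### A.1 Proof of Theorem 1

Let $Q=[0,1]^2$. Write $\operatorname{osc}_WF$ for the diameter of $F(W)$. Lemmas 2–4 concern maps satisfying
$$
|x-y|\le|u(x)-u(y)|\le M|x-y|.\tag{3}
$$

**Lemma 1.** *Let $Z\subset Q$ be closed and let $0<\eta\le1$. Suppose two connected sets of diameter at least $\eta$ lie in different components of $Q\setminus Z$. Then some component of $Z$ has diameter at least $\eta/4$.*

*Proof.* The square has the Phragmén–Brouwer property: if a closed set separates two points, then one of its components does (Wilder, 1949, Ch. II). Hence some component $Z'$ separates the two given sets.

If $\operatorname{diam}Z'<\eta/4$, then $Z'$ lies in a closed axis-parallel square $W$ of side less than $\eta/2$. The set $Q\setminus W$ is connected. Both given sets meet it, because $\operatorname{diam}W<\eta$. This contradicts the separation. ∎

**Lemma 2.** *Let $u=(F,G)$ satisfy (3) on $Q$. If $\operatorname{osc}_QF>1/8$ and $\operatorname{osc}_QG>1/8$, then*
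$$\int_Q\|DF\|\,\|DG\|\ge(2700M)^{-2}.$$

*Proof.* Put $\eta=1/(27M)$ and $\delta=\eta/100$. Suppose the integral is less than $\delta^2$.

Extend $u$ by Kirszbraun's theorem and mollify. We may then assume that $F$ and $G$ are smooth and $M$-Lipschitz, that both oscillations are at least $1/9$, that the integral is still less than $\delta^2$, and that
$$
|x-y|\le|F(x)-F(y)|+|G(x)-G(y)|+\delta.\tag{4}
$$
By Sard's theorem, almost every level set below is a finite union of smooth arcs and loops. We use only such levels. On each component, the oscillation of a map is at most the integral of the norm of its derivative.

**Step 1.** *There is a long curve on which $G$ is nearly constant.*

Choose points $x_1,x_2$ and a unit vector $v$ such that $\phi=\langle v,F\rangle$ satisfies $\phi(x_2)-\phi(x_1)\ge1/9$. On each set $B(x_i,\eta)\cap Q$, the function $\phi$ differs from $\phi(x_i)$ by at most $1/27$. So $\{\phi=t\}$ separates these two sets for all $t$ in an interval of length $1/27$.

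By the coarea formula,
$$
\int\Big(\int_{\{\phi=t\}}\|DG\|\,d\mathcal H^1\Big)dt=\int_Q|\nabla\phi|\,\|DG\|<\delta^2 .
$$
For some separating level, the inner integral is therefore at most $27\delta^2<\delta$. Lemma 1 gives a component $\Sigma$ of that level with $\operatorname{diam}\Sigma\ge\eta/4$ and $\operatorname{osc}_\Sigma G<\delta$.

**Step 2.** *There is a long curve on which both maps are nearly constant.*

Fix $x_0\in\Sigma$ and put $\psi=|G-G(x_0)|$. Then $\psi<\delta$ on $\Sigma$. Some point $x_3$ has $\psi(x_3)\ge1/18$, so $\psi\ge1/54>2\delta$ on $B(x_3,\eta)\cap Q$. Every level $t\in(\delta,2\delta)$ separates this set from $\Sigma$.

Since $|\nabla\psi|\le\|DG\|$, the coarea formula gives such a level with $\int_{\{\psi=t\}}\|DF\|\,d\mathcal H^1<\delta$. By Lemma 1, it has a component $\Sigma'$ of diameter at least $\eta/16$.

On $\Sigma'$, the oscillation of $F$ is less than $\delta$ and that of $G$ is at most $2t\le4\delta$. Now (4) gives $\eta/16\le6\delta=0.06\,\eta$, a contradiction. ∎

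From now on, $u=(u^0,\dots,u^K)$ and $\pi$ is a Borel map into the labels $\{0,\dots,K\}$. Put $\varepsilon_0=2700^{-4}M^{-6}$. A square $W$ of side $\ell$ has *type $j$* if $\operatorname{osc}_Wu^{-j}\le\ell/4$.

**Lemma 3.** *Let $u$ satisfy (3) on $Q$, and let $e(x)=|Du^{-\pi(x)}(x)|$. If $\int_Qe^2<\varepsilon_0$, then $Q$ has a unique type $j$, and*
$$|\{\pi\ne j\}|\le\varepsilon_0^{-1}\int_Qe^2.$$

*Proof.* Call a dyadic square *good* if the mean of $e^2$ over it is less than $\varepsilon_0$.

*A good square has a type.* Let $W$ be good, with side $\ell$. For any set $A$ of labels, one of $A$ and $A^c$ omits $\pi(x)$. Hence $\|Du^A\|\|Du^{A^c}\|\le Me$, and the mean of this product over $W$ is less than $(2700M)^{-2}$. By Lemma 2, after rescaling, one of $u^A$ and $u^{A^c}$ has oscillation at most $\ell/8$ on $W$.

Let $j$ be the first label for which $(u^0,\dots,u^j)$ has oscillation greater than $\ell/8$. It exists by (3). The labels before $j$ together have oscillation at most $\ell/8$, and so do the labels after $j$. Thus $W$ has type $j$.

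*Types are unique and inherited.* Let $W'$ be $W$ or one of its dyadic children, with side $\ell'\ge\ell/2$. If $W$ and $W'$ had different types, then
$$\ell'\le\operatorname{osc}_{W'}u\le\ell/4+\ell'/4<\ell',$$
which is impossible.

Now let $j$ be the type of $Q$. The maximal dyadic squares that are not good have disjoint interiors, so their total area is at most $\varepsilon_0^{-1}\int_Qe^2$. For almost every other point $x$, all dyadic squares containing $x$ are good, and hence have type $j$.

Shrinking these squares to $x$ gives $|\partial_1u^{-j}(x)|\le1/4$ at points of differentiability, and $e(x)^2\le\varepsilon_0$ at Lebesgue points. By (3), $|\partial_1u^j(x)|\ge3/4$. If $\pi(x)\ne j$, this would force $e(x)\ge3/4$. Therefore $\pi(x)=j$. ∎

**Lemma 4.** *Let $u$ satisfy (3) on $\mathcal S$. Let $a\ne b$ be two coordinates of the same factor, and put $e^2=|\partial_au^{-\pi}|^2+|\partial_bu^{-\pi}|^2$. Then*
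$$
\min_j\mathbb P(\pi\ne j)\le67\,\kappa^2\gamma M^2\varepsilon_0^{-1}\,\mathbb Ee^2 .
$$

*Proof.* Write $s=(x,y)$, where $x\in Q$ holds the coordinates $a,b$. By (P1), the conditional density of $x$ given $y$ lies in $[\kappa^{-1},\kappa]$.

Let $I(y)=\int_Qe(x,y)^2dx$, and call $y$ good if $I(y)<\varepsilon_0$. Then $\mathbb EI\le\kappa\mathbb Ee^2$. So the probability $q$ that $y$ is not good is at most $\kappa\varepsilon_0^{-1}\mathbb Ee^2$. By Lemma 3, each good $y$ has a unique type. Let $q_j$ be the probability that $y$ is good and has type $j$.

The functions $F_j(y)=\operatorname{osc}_Qu^{-j}(\cdot,y)$ are $2M$-Lipschitz, and $F_j+F_l\ge1$ for $j\ne l$. Define
$$\Phi_j=\min\big(1,(2-4F_j)_+\big).$$
Each $\Phi_j$ is $8M$-Lipschitz, and at most one of them is nonzero at any $y$. At a good $y$ of type $j$, the vector $\Phi=(\Phi_0,\dots,\Phi_K)$ is the $j$-th unit vector.

The gradient of a Lipschitz function vanishes almost everywhere on each level set. Hence $\sum_j\mathbb E|\nabla\Phi_j|^2\le64M^2q$. For an independent copy $y'$ of $y$, (P2) gives
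$$
64\gamma M^2q\ \ge\ \tfrac12\mathbb E|\Phi(y)-\Phi(y')|^2\ \ge\ \sum_{j\ne l}q_jq_l\ =\ (1-q)^2-\sum_jq_j^2\ \ge\ 1-2q-\max_jq_j .
$$
Choose $j$ with $q_j$ maximal. By Lemma 3,
$$
\mathbb P(\pi\ne j)\le(1-q_j)+\kappa\varepsilon_0^{-1}\mathbb EI\le(2+64\gamma M^2)q+\kappa^2\varepsilon_0^{-1}\mathbb Ee^2 .
$$
Inserting the bound on $q$ proves the claim. ∎

*Proof of Theorem 1.* Choose a Borel family of permutations $\pi(s)=(\pi_1(s),\dots,\pi_K(s))$ minimizing $e_\sigma(s)$. Put
$$
t_k=\mathbb E\big(|D_k\rho|^2+|D_kh^{-\pi_k}|^2\big),
\qquad\text{so that}\qquad
\sum_kt_k=d_s\Delta_{\rm loc}(h)+\mathbb E|D\rho|^2 .
$$
The map $u=L\cdot(\rho,h^1,\dots,h^K)$ satisfies (3) with $M=L^2$.

If $d_k\ge2$, some two coordinates of factor $k$ together contribute at most $2t_k/d_k$ to $t_k$. Lemma 4 gives a label $j_k$ with
$$
\alpha_k:=\mathbb P(\pi_k\ne j_k)\le C_1t_k/d_k,\qquad C_1=c_1\kappa^2\gamma L^{18},
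$$
where $c_1$ is absolute. Since $\pi_k$ never equals $0$, we may take $j_k\in[K]$.

The labels $j_k$ with $\alpha_k<1/2$ are distinct, because $\pi(s)$ is always a permutation. Extend this partial assignment to a permutation $\sigma$. Then $\mathbb P(\pi_k\ne\sigma(k))\le2\alpha_k$ for every nonscalar factor.

Two permutations cannot differ in exactly one place. So the probability of disagreement at the scalar factor, if there is one, is at most the sum of these probabilities.

Finally, $e_\sigma\le e_\pi+L^2\sum_kd_k\mathbf 1[\pi_k\ne\sigma(k)]$. Taking expectations gives
$$\mathbb Ee_\sigma\le d_s\Delta_{\rm loc}(h)+4L^2C_1\sum_kt_k,$$
which proves the theorem. ∎

### A.2 Proof of Proposition 1

Let $\sigma$ attain $\Delta(h)$. Fix $k$, and put $j=\sigma(k)$ and $u=(\rho,h)$. Let $\nu$ be the product of Lebesgue measure on $\mathcal S_k$ and the marginal law of $s_{-k}$. By (P1), the density of the latent law with respect to $\nu$ lies in $[\kappa^{-1},\kappa]$.

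Let $\phi_k(s_k)$ be the mean of $h^j$ over $s_{-k}$ under $\nu$. Applying (P2) to functions of $s_{-k}$ gives
$$\mathbb E_\nu|h^j-\phi_k|^2\le\gamma\,\mathbb E_\nu|D_{-k}h^j|^2.$$

For the other direction, extend $u^{-1}$ to an $L$-Lipschitz map $v$ by Kirszbraun's theorem, and let $v_k$ be its $k$-th factor. Draw $s,s'$ independently from $\nu$, and put $s''=(s_k,s'_{-k})$. Define $\psi_k(z)=v_k(z,u^{-j}(s'))$, with $z$ placed in slot $j$. Since $s_k=v_k(u(s''))$,
$$
|s_k-\psi_k(h^j(s))|^2\le L^2\big(|h^j(s)-h^j(s'')|^2+|u^{-j}(s')-u^{-j}(s'')|^2\big).
$$
The first term in parentheses has mean at most $2\gamma\,\mathbb E_\nu|D_{-k}h^j|^2$. The second has mean at most $\mathbb E_\nu|D_ku^{-j}|^2$, by the Poincaré inequality on a cube. Fix a value of $s'$ that does at least as well as the average.

Changing measure on both sides costs a factor $\kappa^2$. Now sum over $k$, using
$$\sum_k|D_{-k}h^{\sigma(k)}|^2=e_\sigma,\qquad\sum_k|D_ku^{-\sigma(k)}|^2=e_\sigma+|D\rho|^2 .$$
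The resulting constant is $\kappa^2(\gamma+2\gamma L^2+L^2)\le4\kappa^2\gamma L^2$. ∎

### A.3 Proofs of Theorem 2 and Corollary 2

Let $U\subset\mathbb R^m$ be bounded and open. A *perturbation in $U$* is a smooth volume-preserving diffeomorphism of $\mathbb R^m$ that is the identity outside a compact subset of $U$. It maps $U$ onto itself. We let $2\times2$ matrices act on a chosen coordinate plane and fix the other coordinates.

Call $A\in SL_m(\mathbb R)$ *$\Lambda$-attainable* if, for every such $U$ and every $\varepsilon>0$, there is a perturbation $\phi$ in $U$ such that:

- $\|A\,D\phi\|\le\Lambda$ everywhere;
- $A\,D\phi$ is locally constant and monomial on an open subset of $U$ of volume at least $|U|-\varepsilon$.

**Lemma 5.** *Let $A,A_0,A_1\in SL_2(\mathbb R)$ satisfy $A=(1-t)A_0+tA_1$, where $0<t<1$ and $A_1-A_0$ has rank one. For every $U$ and $\varepsilon>0$, there is a perturbation $\phi$ in $U$ such that $A\,D\phi$ stays within $\varepsilon$ of the segment $[A_0,A_1]$. Moreover, $A\,D\phi$ equals $A_0$ and $A_1$ on open subsets of $U$ of volumes at least $(1-t)|U|-\varepsilon$ and $t|U|-\varepsilon$, respectively.*

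*Proof.* The rank-one matrix $N=A^{-1}(A_1-A_0)$ has trace zero, since $\det(I+(1-t)N)=1$. Thus $N=c\,v^\perp v^\top$ for a unit vector $v$ in the plane and a scalar $c$, and $N^2=0$.

Choose a smooth $1$-periodic function $\Psi$ with $-t\le\Psi''\le1-t$. We can arrange that $\Psi''$ equals $-t$ and $1-t$ on intervals of lengths arbitrarily close to $1-t$ and $t$. Choose $\chi\in C_c^\infty(U;[0,1])$ equal to one on an open set of nearly full volume.

Let $\phi$ be the time-one map of the divergence-free field
$$
V=c\,\nabla^\perp\big(\delta^2\chi(x)\Psi(v\cdot x/\delta)\big),
$$
where $\nabla^\perp$ is the rotated gradient in the plane. As $\delta\to0$, we have $V=O(\delta)$ and $DV=\chi\Psi''N+O(\delta)$. The variational equation and $N^2=0$ give $D\phi=I+\beta(x)N+O(\delta)$, with $\beta(x)\in[-t,1-t]$. This proves the first claim.

At points more than $O(\delta)$ away from $\{\chi\ne1\}$, the flow preserves $v\cdot x$. There we have exactly
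$$\phi(x)=x+c\,\delta\,\Psi'(v\cdot x/\delta)\,v^\perp,\qquad D\phi=I+\Psi''(v\cdot x/\delta)N.$$
The volume bounds follow by equidistribution of the periodic strips as $\delta\to0$. ∎

**Lemma 6.** *Let $R=\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}$. There are a constant $\Lambda_0$ and a neighborhood $\mathcal U$ of $R$ in $SL_2(\mathbb R)$ whose elements are all $\Lambda_0$-attainable.*

*Proof.* **Step 1.** *Four rank-one directions.*

For $P\in SL_2(\mathbb R)$,
$$
\det\Big(P-\begin{pmatrix}\xi&0\\0&1/\xi\end{pmatrix}\Big)=2-\frac{P_{11}}\xi-P_{22}\xi,
\qquad
\det\Big(P-\begin{pmatrix}0&\xi\\-1/\xi&0\end{pmatrix}\Big)=2-\frac{P_{12}}\xi+P_{21}\xi .
$$
At $P=R$, both expressions have the simple roots $\xi=\sqrt2\pm1$. For $P$ near $R$, we therefore obtain four monomial matrices $X_i(P)\in SL_2(\mathbb R)$, smooth in $P$, such that each $P-X_i(P)$ has rank one. The determinant is affine along rank-one lines, so the line through $P$ and $X_i(P)$ lies in $SL_2(\mathbb R)$.

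The four matrices $X_i(R)$ are linearly independent, and their average is $R$. The vectors $R-X_i(R)$ thus sum to zero and span the three-dimensional tangent space at $R$. Every nonzero tangent vector has negative inner product with one of them. By compactness and continuity, there are $c,\eta>0$ such that
$$
\min_i\langle P-R,\,P-X_i(P)\rangle\le-c|P-R|
\quad\text{on}\quad\mathcal U=\{P\in SL_2(\mathbb R):|P-R|\le\eta\}.
$$

**Step 2.** *A splitting that stays in $\mathcal U$.*

Let $H$ bound all $|P-X_i(P)|$ on $\mathcal U$, and put $\tau=\min(c\eta/H^2,\ \eta/(2H))$. Given $P\in\mathcal U$, let $X=X_i(P)$ attain the minimum above, and set $P'=P+\tau(P-X)$.

If $|P-R|\le\eta/2$, then $P'\in\mathcal U$ by the triangle inequality. Otherwise,
$$|P'-R|^2\le|P-R|^2-c\tau\eta+\tau^2H^2\le\eta^2.$$
In both cases,
$$
P=\frac{\tau}{1+\tau}X+\frac1{1+\tau}P',\qquad X\text{ monomial},\quad P'\in\mathcal U .
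$$

**Step 3.** *Iteration.*

Apply Lemma 5 to this splitting. On the open set where the resulting map has derivative $P'$, precompose it with the perturbation given by the splitting of $P'$, and continue in this way.

Each step changes the map only on a set where its derivative is a constant element of $\mathcal U$. So all derivatives stay within distance one of a bounded family of segments. After $n$ steps, the derivative is locally constant and monomial on a fraction at least $1-(1+\tau)^{-n}$ of $U$, up to an error that can be made arbitrarily small. ∎

**Lemma 7.** *For each compact subset of $SL_m(\mathbb R)$, there is a $\Lambda$ such that all its elements are $\Lambda$-attainable.*

*Proof.* Suppose $A$ is $\Lambda$-attainable and $B$ is $\Lambda'$-attainable. Take perturbations $\phi_B$ in $U$ and $\phi_A$ in $BU$. Then
$$A\circ\phi_A\circ B\circ\phi_B=AB\circ\big(B^{-1}\circ\phi_A\circ B\circ\phi_B\big),$$
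and the map in parentheses is a perturbation in $U$. Products of monomial matrices are monomial. Since all maps preserve volume, the exceptional volumes add. Thus $AB$ is $\Lambda\Lambda'$-attainable.

Because $R^8=I$, the set $R^7\mathcal U$ is a uniformly attainable neighborhood of $I$ in the copy of $SL_2(\mathbb R)$ of each coordinate plane. The Lie algebras of these copies span $\mathfrak{sl}_m(\mathbb R)$. So the product of these neighborhoods contains an open neighborhood of $I$ in $SL_m(\mathbb R)$. The group is connected, and therefore a finite power of this neighborhood covers any compact set. ∎

**Lemma 8.** *Let $x$ be an interior point of the cube and let $0<\varepsilon<1$. For all sufficiently small $t>0$, there is a perturbation $\psi$ in $B(x,t)$ with $\|D\psi\|\le2$ such that $D(T\circ\psi)=DT(x)$ on $B(x,(1-\varepsilon)t)$.*

*Proof.* Put $A=DT(x)$ and
$$T_t(y)=A^{-1}\big(T(x+ty)-T(x)\big)/t.$$
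For small $t$, this is a smooth family of volume-preserving embeddings of $B(0,2)$, with $T_0=\mathrm{id}$. Its velocity field $(\partial_tT_t)\circ T_t^{-1}$ is divergence-free on the unit ball. By the Poincaré lemma, it equals $\operatorname{div}\Omega_t$ for a smooth family of antisymmetric matrix fields.

Take a cutoff $\chi$ supported in the unit ball and equal to one on $B(0,1-\varepsilon/4)$. The field $\operatorname{div}(\chi\Omega_t)$ is divergence-free. Its flow $\phi_t$ tends to the identity in $C^1$ as $t\to0$, and it equals $T_t$ on $B(0,1-\varepsilon/2)$ for small $t$.

Define $\psi(x+ty)=x+t\phi_t^{-1}(y)$. For $|y|<1-\varepsilon$ and small $t$, we get $T(\psi(x+ty))=T(x)+tAy$. ∎

*Proof of Theorem 2.* Composing with a reflection of one coordinate if necessary, assume $\det DT=1$. Fix $\varepsilon>0$.

By Vitali's covering theorem, finitely many disjoint balls from Lemma 8, of radii at most $\varepsilon$, cover all but $\varepsilon$ of the cube. Let $\psi$ be the composition of their perturbations. In each inner ball, apply Lemma 7 to the constant derivative of $T\circ\psi$. This derivative lies in the compact set $DT([0,1]^m)$. Let $\phi$ be the composition of the resulting perturbations, chosen with total exceptional volume at most $\varepsilon$.

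The map $h=T\circ\psi\circ\phi$ is a smooth volume-preserving diffeomorphism of the cube, and $\|Dh\|$ is bounded independently of $\varepsilon$. Since $\det Dh=1$, we have $\|(Dh)^{-1}\|\le\|Dh\|^{m-1}$. The cube is convex, so $h$ is uniformly bi-Lipschitz.

The map $\psi\circ\phi$ moves points by at most $2\varepsilon$. The derivative $Dh$ is locally constant and monomial on an open set of volume at least $(1-\varepsilon)^{m+1}-\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Corollary 2.* The terms of $\operatorname{Err}$ involving $\phi_k$ are squared $L^2$ distances to closed subspaces. For each $\sigma$, their sum converges to its value at $T$. This value is positive because $T$ is not decomposable. Hence $\liminf\operatorname{Err}(h_n)>0$, and Proposition 1 gives $\liminf\Delta(h_n)>0$.

The density $p$ is bounded, so the sets in item 3 of Theorem 2 have probability tending to one. On these sets, $\min_\sigma e_\sigma=0$, and $h_n$ is locally a permutation combined with an affine rescaling. The loss $\ell$ there has the same value as for $g$. Off these sets, $Dh_n$ is bounded and $D\hat g_n$ stays in a compact set of full-rank matrices. This proves items 1–3. Item 4 follows from volume preservation. ∎

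### A.4 Proof of Proposition 2

Choose $\Lambda$ so that each pixel function $\phi_i=g_i\circ h^{-1}$ is $\Lambda$-Lipschitz on $h(\mathcal S)$ for the maximum norm. Let $Y_n$ be a finite $1/n$-net of $h(\mathcal S)$ in that norm, and put
$$
\phi_{i,n}(z)=\min_{y\in Y_n}\big(\phi_i(y)+\Lambda|z-y|_\infty\big).
$$
These functions are $\Lambda$-Lipschitz, and $\phi_i\le\phi_{i,n}\le\phi_i+2\Lambda/n$ on $h(\mathcal S)$.

Off finitely many hyperplanes, each $\phi_{i,n}$ locally depends on a single coordinate. The compositional contrast of $(\phi_{i,n})_i$ vanishes there. The law of $h(s)$ is absolutely continuous, so these hyperplanes have probability zero. Mollifying at a sufficiently small scale gives the required decoders, by dominated convergence. ∎

### A.5 Proofs of Theorem 3 and Corollary 3

Here $\lesssim$ hides factors polynomial in the parameters listed in Theorem 3. Put $\rho=\hat g\circ h-g$ and
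$$
B=Dh,\qquad\hat J=D\hat g(h),\qquad E=D\rho=\hat JB-J .
$$
We have $\|B\|\le L^2$, $\|\hat J\|\le L$ and $\|E\|\le2L^3$. Also,
$$
L^{-1}|s-s'|\le|g(s)-g(s')|\le L|h(s)-h(s')|+|\rho(s)-\rho(s')| .
$$
Thus $(\rho,h)$ is $3L^3$-bi-Lipschitz for every admissible autoencoder. It remains to bound the two terms on the right side of Theorem 1.

**Lemma 9.** $\ d_s^{-1}\mathbb E|E|^2\lesssim\mathcal L_{\rm con}+\mathcal L_{\rm rec}^{1/3}$.

*Proof.* Let $\Pi=JJ^+$ be the orthogonal projection onto the tangent space. Since $E=(Dr-I)J$,
$$
|Dr|^2\ge|Dr\,\Pi|^2=|\Pi+EJ^+|^2=d_s+2\operatorname{tr}(J^+E)+|EJ^+|^2 .
$$
Moreover, $|E|\le L|EJ^+|$ and $\operatorname{tr}(J^+E)=\sum_a\langle b_a,\partial_a\rho\rangle$. Hence
$$
L^{-2}\,\mathbb E|E|^2\le d_s\mathcal L_{\rm con}+2\Big|\mathbb E\sum_a\langle b_a,\partial_a\rho\rangle\Big| .\tag{5}
$$

For $0<t\le1/2$, let $\chi_a$ be the function $y\mapsto\min(1,y/t,(1-y)/t)$ of the $a$-th latent coordinate. By (P1), $\mathbb P(\chi_a<1)\le2\kappa t$. Inserting $\chi_a$ into the $a$-th summand of (5), for each $a$, therefore changes the expectation by at most $4\kappa L^4td_s$.

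We can now integrate by parts without boundary terms:
$$
\mathbb E\sum_a\chi_a\langle b_a,\partial_a\rho\rangle
=-\mathbb E\Big\langle\rho,\ \sum_a\chi_a\,p^{-1}\partial_a(pb_a)+\sum_a\chi_a'b_a\Big\rangle .
$$
The first sum on the right has norm at most $\Gamma\sqrt{d_s}$. The second has mean square at most $2\kappa L^2d_s/t$, because $\|J^+\|\le L$. By Cauchy–Schwarz,
$$
d_s^{-1}\mathbb E|E|^2\lesssim\mathcal L_{\rm con}+t+(\mathcal L_{\rm rec}/t)^{1/2}.
$$
If $0<\mathcal L_{\rm rec}\le1$, take $t=\mathcal L_{\rm rec}^{1/3}/2$. If $\mathcal L_{\rm rec}=0$, let $t\to0$. If $\mathcal L_{\rm rec}>1$, use $|E|^2\le4L^6d_s$. ∎

**Lemma 10.** *At every $s$, we have $\min_\sigma e_\sigma\lesssim\varepsilon$, where*
$$\varepsilon=C_\theta(\hat J)+|E|^2+\sum_k\sum_{i\in\mathcal R_k}|J_{i,-k}|^2.$$

*Proof.* Let $w$ attain $C_\theta(\hat J)$. For each pixel $i$, let $j(i)$ minimize $|\hat J_{i,-j}|$.

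**Step 1.** *Replace $B$ by an invertible matrix.*

If $v$ is a unit right singular vector of $B$ with singular value $\beta$, then
$$L\beta\ge|\hat JBv|\ge L^{-1}-|Ev|.$$
Raise every singular value below $L^{-2}$ to $L^{-2}$, and call the result $B'$. Then $|B'-B|\le|E|/L$, and both $\|B'\|$ and $\|B'^{-1}\|$ are at most $L^2$. The matrix $E'=\hat JB'-J$ satisfies $|E'|\le2|E|$.

**Step 2.** *Transfer the trimming constraint to the generator.*

Call factor $k$ *accurate* if $2L|E_{\cdot k}|\le\sqrt{\bar\theta}-\sqrt\theta$. Let $W=\operatorname{diag}(\sqrt{1-w_i})$. The constraint in Definition 3 says that $|W\hat Jz|\le\sqrt\theta\,|\hat Jz|$ for all $z$. Taking $z=B_{\cdot k}v$ gives, for accurate $k$,
$$
|WJ_{\cdot k}v|\le\sqrt\theta\,|J_{\cdot k}v|+2|E_{\cdot k}v|\le\sqrt{\bar\theta}\,|J_{\cdot k}v| .
$$
So (1) holds, and hence (2) holds. Taking $X=vv^\top/2$ in (2), for unit vectors $v$, yields
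$$
\sum_{i\in\mathcal R_k}w_i|J_{ik}v|^2\ge\mu|v|^2\quad\text{for all }v.\tag{6}
$$

**Step 3.** *Each division of the slots nearly divides the factors.*

For $A\subset[K]$, let $\Pi_A$ be the coordinate projection onto the slots in $A$. Put $P=B'^{-1}\Pi_AB'$. Both $P$ and $I-P$ have operator norm at most $L^4$, and
$$
J_iP=\hat J_i\Pi_AB'-E_i'P,\qquad J_i(I-P)=\hat J_i\Pi_{A^c}B'-E_i'(I-P).
$$
One of $A$ and $A^c$ omits $j(i)$. Therefore
$$\min\big(|J_iP|^2,|J_i(I-P)|^2\big)\lesssim|\hat J_{i,-j(i)}|^2+|E_i'|^2.$$

For $i\in\mathcal R_k$, discard the blocks $J_{i,-k}$ from $J_i$, at a cost $\lesssim|J_{i,-k}|^2$. Sum with the weights $w_i$ over the disjoint sets $\mathcal R_k$. This gives
$$
\sum_k\sum_{i\in\mathcal R_k}w_i\Big(|J_{ik}P_{k,-k}|^2+\min\big(|J_{ik}P_{kk}|^2,|J_{ik}(I-P_{kk})|^2\big)\Big)\lesssim\varepsilon .
$$
Put $\delta_k=|P_{k,-k}|^2+\min(|P_{kk}|^2,|I-P_{kk}|^2)$. For accurate $k$, (2) and (6) show that the $k$-th inner sum is at least $\mu\delta_k$. For every other $k$, we have $\delta_k\le dL^8\lesssim|E_{\cdot k}|^2$. Thus $\sum_k\delta_k\lesssim\varepsilon$.

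This means that $|P-\Pi_{A'}|^2\lesssim\varepsilon$ for some set $A'$ of factors. Multiplying by $B'$ gives $|\Pi_AB'-B'\Pi_{A'}|^2\lesssim\varepsilon$. Write $m_{jk}=|B'_{jk}|^2$. Reading the last bound one block column at a time, we obtain
$$
\sum_k\min\Big(\sum_{j\in A}m_{jk},\ \sum_{j\notin A}m_{jk}\Big)\lesssim\varepsilon .\tag{7}
$$

**Step 4.** *Extract a permutation.*

Put $m_k=\sum_jm_{jk}$, and let $\tau(k)$ maximize $m_{jk}$ over $j$. Average (7) over a uniformly random subset $A$. Since $\min(a,b)\ge ab/(a+b)$, the $k$-th term has mean at least
$$
\frac{m_k^2-\sum_jm_{jk}^2}{4m_k}\ge\frac{m_k-m_{\tau(k)k}}4 .
$$
Hence $\sum_k\sum_{j\ne\tau(k)}m_{jk}\lesssim\varepsilon$.

If a slot $j$ is not in the image of $\tau$, its whole block row occurs in this sum. That block row has squared norm at least $L^{-4}$. So the number of such slots is $\lesssim\varepsilon$.

Changing $\tau$ in that many places makes it a permutation, and each change increases the sum by at most $dL^4$. Finally, replace $B'$ by $B$, using $|B'-B|\le|E|/L$. ∎

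*Proof of Theorem 3.* Lemmas 9 and 10 give
$$\Delta_{\rm loc}(h)+d_s^{-1}\mathbb E|D\rho|^2\lesssim\mathcal L+\lambda.$$
The bound follows from Theorem 1 and Proposition 1, applied with $3L^3$ in place of $L$.

For the last claim, extend $g$ to an embedding of a neighborhood of $\mathcal S$. Let $\hat g=g$. Let $\hat f$ be the nearest-point projection onto the extended manifold, followed by $g^{-1}$. On $\mathcal X$ we have $D\hat f=J^+$ and $Dr=JJ^+$. The pair is therefore admissible, with $\mathcal L_{\rm rec}=\mathcal L_{\rm con}=0$. Weights equal to zero on shared pixels and to one elsewhere are feasible, and they give $\mathcal L_\theta=0$. ∎

*Proof of Corollary 3.* We always have $\Delta+\operatorname{Err}\lesssim1$. So we may assume that $\log(3N/\delta)\le n$.

The oscillation of $\rho$ is at most $2L^3\sqrt{d_s}$. If $\sup|\rho|>3L^3\sqrt{d_s}$, then $\widehat{\mathcal L}\ge1$ for every sample, and the claim is immediate. For every other model, the three normalized losses of a single observation lie in $[0,H]$, where $H=9L^6$.

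For a variable in $[0,H]$ with mean $m$ and sample mean $\hat m$, the multiplicative Chernoff bound gives
$$m\le2\hat m+2H\log(1/\delta')/n$$
with probability at least $1-\delta'$. Take $\delta'=\delta/(3N)$, use a union bound, and apply Theorem 3. ∎

## B Examples

**Example 1 (Type D generators).** Suppose that no pixel is shared. Suppose also that each factor is Type D irreducible at every point of $\mathcal S$. This means that its tangent space is not a direct sum of two nonzero subspaces acting on disjoint sets of pixels.

Take $\mathcal R_k=\{i:J_{ik}\ne0\}$, so that $\lambda=0$. With $Y=I-X$, let
$$
F(s,X)=\sum_i\min\big(|J_{ik}X|^2,|J_{ik}Y|^2\big).
$$
We claim that $F\ge\mu_0\min(|X|^2,|Y|^2)$ for some $\mu_0\in(0,1]$. There are three ranges to check.

- If $\|X\|\le1/2$, then $F=|J_{\cdot k}X|^2\ge|X|^2/L^2$. The case $\|Y\|\le1/2$ is symmetric.
- If $|X|$ is large, then $\sqrt F\ge|J_{\cdot k}X|-|J_{\cdot k}|\ge|X|/(2L)$.
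- The remaining pairs $(s,X)$ lie in a compact set on which $X,Y\ne0$. There it suffices to show that $F>0$.

Suppose $F=0$ in the last case. Then every row $J_{ik}$ lies in $U=\{a:aX=0\}$ or in $V=\{a:aY=0\}$. These proper subspaces intersect trivially, and the rows span $\mathbb R^{d_k}$. So $U$ and $V$ are nonzero and complementary. Their annihilators split the factor into parts acting on disjoint pixels, contradicting irreducibility.

Weights satisfying (1) decrease $F$ by at most $\bar\theta L^2\min(|X|^2,|Y|^2)$. Thus Definition 5 holds with $\bar\theta=\mu_0/(2L^2)$ and $\mu=\mu_0/2$.

**Example 2 (Overlap up to one half).** Let $g$ have overlap at most $\theta$. Suppose its pixel gradients are spread in the following sense: for some $\alpha,\beta>0$, for all $s$ and $k$, and for every unit vector $v$,
$$
\sum_{i:\ |J_{ik}v|<\alpha|J_{ik}|}|J_{ik}|^2\le\beta\,|J_{\cdot k}|^2 .
$$
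Let $\mathcal R_k$ consist of the pixels influenced by factor $k$ alone. Then $\lambda=0$.

Given $X$ and $Y$, let $v$ and $v'$ be their leading left singular vectors. Then $|J_{ik}X|\ge\|X\||J_{ik}v|$ and $|J_{ik}Y|\ge\|Y\||J_{ik}v'|$.

Of the total $|J_{\cdot k}|^2$, shared pixels carry a fraction at most $\theta$. Weights satisfying (1) remove a fraction at most $\bar\theta$. The exceptional pixels for $v$ and $v'$ carry a fraction at most $2\beta$. Hence the left side of (2) is at least
$$
\alpha^2(1-\theta-\bar\theta-2\beta)\,|J_{\cdot k}|^2\min\big(\|X\|^2,\|Y\|^2\big).
$$
Now use $|J_{\cdot k}|^2\ge d_k/L^2$ and $\|X\|^2\ge|X|^2/d_k$. Definition 5 holds with
$$\mu=\alpha^2(1-\theta-\bar\theta-2\beta)/L^2$$
whenever this number is positive. A suitable $\bar\theta>\theta$ exists as soon as $\theta<1/2-\beta$.

For a planar factor with many evenly distributed gradient directions, $\beta$ can be made arbitrarily small by decreasing $\alpha$.

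**Example 3 (One half is sharp).** Let $A\in\mathbb R^{q\times2}$, with $q\ge2$, have rows $\sqrt{2/q}\,\big(\cos(\pi i/q),\sin(\pi i/q)\big)$ for $i\in[q]$. Then $A^\top A=I$. For two planar factors, put
$$
g(s)=\Big(As_1,\ As_2,\ A\frac{s_1+s_2}{\sqrt2},\ A\frac{s_1-s_2}{\sqrt2}\Big),
\qquad
h(s)=\Big(\frac{s_1+s_2}{\sqrt2},\ \frac{s_1-s_2}{\sqrt2}\Big).
$$
The generator has overlap exactly $1/2$. For large $q$ and small $\alpha$, it satisfies the spread condition of Example 2 with arbitrarily small $\beta$.

The decoder $g\circ h^{-1}$ is $g$ with the two halves of its output exchanged, so it also has overlap $1/2$. Together with the encoder $h\circ J^+$, it attains $\mathcal L=0$ at $\theta=1/2$. Yet $\Delta(h)=1/2$.
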